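# A Short Proof that Robust Policy Evaluation is Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiesemann, Kuhn and Rustem showed that evaluating a policy in a robust Markov decision process is strongly $\mathcal{NP}$-hard if the uncertainty set is convex but not rectangular. Their proof drives the uncertain parameters towards binary values with a penalty and then rounds them. We show that neither step is needed. We consider a process that moves from a clause of a Boolean formula to a literal, and from the literal to a truth value. Its expected reward is bilinear in the parameters, and the theorem follows from one chain of equalities. The instances have two uncertain transitions and binary rewards, and no parameter is shared by more than two states.

**Notation** We write $\mathcal M(\mathcal X)$ for the set of probability distributions on a finite set $\mathcal X$, and $\mathrm e$ for the all-ones vector. Vector inequalities hold componentwise. A *literal* is a Boolean variable $X_j$ or its negation $\neg X_j$, and a *clause* is a set of at least two literals. An assignment $x\in\{0,1\}^n$ *violates* a clause if it makes all of its literals false.

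## 1 Introduction

A Markov decision process (MDP) has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, an initial distribution $p_0\in\mathcal M(\mathcal S)$, rewards $r(s,a,s')\ge 0$ and a discount factor $\lambda\in(0,1)$. Its transition kernel $P$ assigns to each pair $(s,a)$ the distribution $P_{sa}$ of the next state. In a *robust* MDP, we only know that $P$ belongs to an uncertainty set $\mathcal P$. The *policy evaluation problem* is to find, for a given policy $\pi$, the worst-case expected total reward

$$
z^*=\inf_{P\in\mathcal P}\ \mathbb E^{P,\pi}\left[\sum_{t=0}^\infty\lambda^t\,r(s_t,a_t,s_{t+1})\ \middle|\ s_0\sim p_0\right].\tag{1}
$$

Iyengar [8] and Nilim and El Ghaoui [11] solve this problem by dynamic programming when the distributions $P_{sa}$ vary independently. Wiesemann, Kuhn and Rustem [13] show that independence across states suffices. They also prove that the problem is strongly $\mathcal{NP}$-hard without this assumption, which confirms a suspicion voiced in [11]. We take this result, Theorem 2.6 of [13], as the main theorem of that paper. Our numbering refers to the working paper [13] rather than its journal version [14].

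This paper makes two contributions.

1. We prove the theorem in full, using only the $\mathcal{NP}$-completeness of 3SAT. The proof needs no auxiliary lemma, no estimates and no device that enforces integrality.
2. We deduce from the same identity that the problem is hard to approximate within an additive constant, and that it remains hard over arbitrarily small cubes.

The ingredients of our reduction are not new. It draws a clause, lets an adversary name one of its literals, and then asks for the value of that literal without revealing the clause. Koller and Megiddo [10] use such a test for games with imperfect recall, and it is related to the clause-versus-variable test of two-prover proof systems [2]. The closest work on uncertain Markov chains is by Chonev [1], whose reduction places this test behind a chain of gadgets that force the parameters to be binary; see also Junges *et al.* [9]. Our observation is that the test alone proves the theorem of [13]. The recent lecture notes [5, Chapter 2] also prove $\mathcal{NP}$-hardness of (1). We have seen only excerpts of that proof and leave it out of our comparison.

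Section 2 specifies the uncertainty sets. Section 3 proves the theorem, compares the proof with earlier ones and derives the corollaries. Section 4 gives a brief proof of the positive counterpart from [13], and Section 5 concludes.

**Remark 1.1 (Finite Horizon MDPs)** *In a finite horizon MDP, the states are partitioned into layers, one for each period. The process starts in the first layer and stops in the last one, where it collects a terminal reward. There is no discounting, so the formulas of Section 3 are to be read with $\lambda=1$ in this case.*

## 2 The Robust Policy Evaluation Problem

As in [13], the set $\mathcal P$ consists of the kernels $P_{sa}=p^\xi(\cdot|s,a)$, $\xi\in\Xi$, where each $p^\xi(\cdot|s,a)\in\mathcal M(\mathcal S)$ is a given affine function of $\xi$ and

$$
\Xi=\left\{\xi\in\mathbb R^q:\ \xi^\top O_l\,\xi+o_l^\top\xi+\omega_l\ge0\quad\forall\, l=1,\dots,L\right\}.\tag{2}
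$$

The matrices $O_l$ are negative semidefinite. The set $\Xi$ must be bounded, and it must contain a *Slater point*, at which all $L$ inequalities are strict.

We call $\mathcal P$ *$s$-rectangular* if it is the Cartesian product over $s\in\mathcal S$ of its projections $\{(P_{sa})_{a\in\mathcal A}:P\in\mathcal P\}$. A *stationary* policy draws the action in state $s$ from a fixed distribution $\pi(\cdot|s)$. It is *deterministic* if all of these distributions are point masses. We write $\Pi$ for the set of all stationary policies.

A problem is *strongly* $\mathcal{NP}$-hard if it remains $\mathcal{NP}$-hard when all numerators and denominators in the input are polynomially bounded in the input length. As in [13], we do not distinguish between deciding $z^*>\gamma$ and deciding $z^*\le\gamma$. Both their reduction and ours map affirmative instances to the latter inequality.

## 3 Complexity over Non-Rectangular Uncertainty Sets

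### 3.1 Reduction from Satisfiability

We start from the following $\mathcal{NP}$-complete problem [3].

> **3SAT.**
>
> **Instance.** Clauses $C_1,\dots,C_m$ of three literals each, over the variables $X_1,\dots,X_n$.
>
> **Question.** Does some assignment $x\in\{0,1\}^n$ violate none of the clauses?

**Theorem 3.1 (Theorem 2.6 of [13])** *Given a robust MDP with an uncertainty set as in Section 2, a stationary policy and a threshold $\gamma$, it is strongly $\mathcal{NP}$-hard to decide whether $z^*>\gamma$. This holds whether policies are deterministic or randomised, and whether the horizon is finite or infinite.*

**Proof** Given clauses $C_1,\dots,C_m$, we build an MDP with one action and any fixed discount factor. There is only one policy, so the two policy classes coincide. The states form three layers: the $m$ clauses, the $2n$ literals, and two states $\mathsf{true}$ and $\mathsf{false}$.

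The uncertain parameters are a vector $x\in[0,1]^n$ and distributions $y_i\in\mathcal M(C_i)$, $i=1,\dots,m$. For a literal $u$, put $f_u(x):=1-x_j$ if $u=X_j$, and $f_u(x):=x_j$ if $u=\neg X_j$. The process starts in a uniformly random clause and moves as follows.

- From clause $C_i$, it moves to the literal $u\in C_i$ with probability $y_{iu}$.
- From literal $u$, it moves to $\mathsf{false}$ with probability $f_u(x)$, and to $\mathsf{true}$ otherwise.

The states $\mathsf{true}$ and $\mathsf{false}$ are absorbing, or terminal if the horizon is finite. A move from a literal to $\mathsf{false}$ pays 1, and all other rewards are 0. The expected total reward is therefore

$$
R(x,y)=\frac\lambda m\sum_{i=1}^m\sum_{u\in C_i}y_{iu}\,f_u(x).\tag{3}
$$

For fixed $y$, this function is affine in $x$, so its minimum over $[0,1]^n$ is attained at a binary vector. For binary $x$, the number $f_u(x)$ is 1 if $x$ makes $u$ false, and 0 otherwise. Hence

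$$
z^*=\min_{x\in\{0,1\}^n}\min_y R(x,y)
=\frac\lambda m\min_{x\in\{0,1\}^n}\sum_{i=1}^m\min_{u\in C_i}f_u(x)
=\frac\lambda m\min_{x\in\{0,1\}^n}\bigl|\{i: x\text{ violates }C_i\}\bigr|.\tag{4}
$$

Thus $z^*$ exceeds $\gamma:=0$ if and only if the clauses are unsatisfiable.

To obtain the form (2), write one entry of each $y_i$ as one minus the sum of the others, and let $\xi$ consist of $x$ and the remaining entries. The kernel is affine in $\xi$. The bounded set $\Xi$ is described by the linear inequalities $0\le x_j\le1$ and $y_{iu}\ge0$, $u\in C_i$, all of which are strict at $x_j=1/2$, $y_{iu}=1/|C_i|$. The instance can be written down in polynomial time, and apart from the constant $\lambda$ it contains only the numbers $0$, $\pm1$ and $1/m$. The hardness is therefore strong. ■

**Remark 3.2** *In these instances $O_l=0$, and either $o_l$ or $-o_l$ is binary. This gives the refinement in Remark 2.7 of [13], which must be read up to sign because $\Xi$ is bounded. Note also that (4) holds for clauses of any size.*

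### 3.2 Comparison with Earlier Reductions

The reductions in [13] and [1] both send the process through two consecutive transitions governed by the same parameter $\xi_j$. This creates an event of probability proportional to $\xi_j(1-\xi_j)$, which the adversary is made to avoid. One must then prove that the adversary's choice is binary, or nearly so, before the combinatorial problem can be examined. In our MDP, no trajectory meets a parameter twice and the constraints on $x$ describe a cube. This whole stage of the argument disappears, as Table 1 shows.

| | Theorem 2.6 of [13] | Theorem 3 of [1] | Theorem 3.1 |
|---|---|---|---|
| source problem | 0/1 integer programming | 3SAT | 3SAT |
| integrality device | one penalty gadget per variable | chain of $n$ gadgets | none |
| analysis of that device | compactness, penalty estimate, rounding lemma | induction along the chain | none |
| constants to calibrate | $\epsilon$ and $M$ | none | none |
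| Slater condition | obtained by preprocessing | not part of the model | holds at the centre |
| correctness | two implications | two implications | identity (4) |

Table 1: *Steps required by the three reductions. The result in [1] concerns undiscounted reachability.*

Two other shortcuts are worth noting. Starting the proof of [13] from a feasibility problem with threshold zero removes the constants, but it keeps the gadgets and an instance-dependent polytope. Alternatively, Remark 7 of [1] represents polynomials by chains of states. Applied to 3SAT, this avoids the gadgets, but it uses a separate chain for each clause and a cubic objective, and each parameter is shared by all occurrences of its variable.

Our construction is minimal in two respects. It has two uncertain transitions, whereas a horizon of one transition makes the objective affine in $\xi$, so that (1) is a convex program. Moreover, it couples the states only in the disjoint pairs $\{X_j,\neg X_j\}$. Without any coupling, $\mathcal P$ is $s$-rectangular and dynamic programming applies, see Section 4.

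### 3.3 Approximation and Small Uncertainty Sets

Since (4) gives the exact value of $z^*$, it also transfers hardness of approximation.

**Corollary 3.3** *For every $\epsilon\in(0,1/8)$, it is $\mathcal{NP}$-hard to distinguish $z^*=0$ from $z^*\ge\lambda(1/8-\epsilon)$, even if the total reward of every possible trajectory lies in $[0,1]$.*

**Proof** Håstad [7] shows that it is $\mathcal{NP}$-hard to distinguish satisfiable 3SAT instances from those in which every assignment violates at least a fraction $1/8-\epsilon$ of the clauses. Apply (4). ■

The minimisers in (4) set some transition probabilities to zero. Confidence regions, in contrast, are typically small and preserve the set of possible transitions. This does not make the problem easier.

**Corollary 3.4** *For every fixed rational $\delta\in(0,1]$, Theorem 3.1 remains valid if $\Xi$ is required to be the cube $\left[\frac{1-\delta}2,\frac{1+\delta}2\right]^q$.*

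**Proof** Consider an unweighted graph with vertices $1,\dots,n$ and edge set $E\ne\emptyset$, and let $\kappa$ be the size of its largest cut. Deciding whether $\kappa\ge K$ for a given integer $K\in\{1,\dots,|E|\}$ is $\mathcal{NP}$-complete [4].

Apply our construction to the $m=2|E|$ clauses $\{X_j,X_k\}$ and $\{\neg X_j,\neg X_k\}$, $\{j,k\}\in E$. Each clause contributes one parameter, so $\Xi=[0,1]^q$. An assignment violates one of the two clauses of an edge $\{j,k\}$ if $x_j=x_k$, and neither of them otherwise. By (4), the minimum of $R-\lambda/2$ over $[0,1]^q$ is therefore $-\lambda\kappa/m$.

We have $\sum_i\sum_{u\in C_i}y_{iu}=m$. Since the $2m$ occurrences of literals form $m$ complementary pairs, we also have $\sum_i\sum_{u\in C_i}f_u(x)=m$. Thus (3) can be written as

$$
R(x,y)-\frac\lambda2=\frac\lambda m\sum_{i=1}^m\sum_{u\in C_i}\left(y_{iu}-\frac12\right)\left(f_u(x)-\frac12\right).
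$$

The right-hand side is homogeneous of degree two in $\xi-\mathrm e/2$. Shrinking the cube about its centre by the factor $\delta$ therefore gives $z^*=\lambda/2-\lambda\delta^2\kappa/m$. Hence $\kappa\ge K$ if and only if $z^*\le\gamma:=\lambda/2-\lambda\delta^2K/m$. For fixed rational $\lambda$ and $\delta$, this threshold has a polynomially bounded numerator and denominator. ■

## 4 Policy Evaluation and Improvement over s-Rectangular Uncertainty Sets

For completeness, we prove the positive counterpart of Theorem 3.1, namely Theorems 3.2 and 4.1 of [13]. We claim no novelty here. The proof is the verification argument of Shapley [12], as used in [8, 11], and the role of rectangularity in it is isolated in [6].

For $\pi\in\Pi$, $\xi\in\Xi$ and $w\in\mathbb R^{\mathcal S}$, define

$$
B^{\pi,\xi}_s(w):=\sum_{a\in\mathcal A}\pi(a|s)\sum_{s'\in\mathcal S}p^\xi(s'|s,a)\left[r(s,a,s')+\lambda w_{s'}\right].
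$$

Let $v_s(\pi;\xi)$ be the expected total reward from the initial state $s$. The $N$th iterate of $B^{\pi,\xi}$ at $w$ differs from the expected discounted reward of the first $N$ periods by at most $\lambda^N\|w\|_\infty$, so the iterates converge to $v(\pi;\xi)$. Since $B^{\pi,\xi}$ is monotone, we obtain

$$
w\le B^{\pi,\xi}(w)\ \Rightarrow\ w\le v(\pi;\xi),\qquad w\ge B^{\pi,\xi}(w)\ \Rightarrow\ w\ge v(\pi;\xi).\tag{5}
$$

Let $\Pi'$ be either a singleton (policy evaluation) or all of $\Pi$ (policy improvement). In [13], the two problems are written as

$$
\sup_{\pi\in\Pi'}\ \sup_{\vartheta}\left\{\inf_{\xi\in\Xi}p_0^\top\vartheta(\xi)\ :\ \vartheta(\xi)\le B^{\pi,\xi}(\vartheta(\xi))\quad\forall\,\xi\in\Xi\right\},\tag{6}
$$

where $\vartheta$ ranges over the continuous functions from $\Xi$ to $\mathbb R^{\mathcal S}$.

**Theorem 4.1** *Let $\mathcal P$ be $s$-rectangular. The mapping $\varphi$ with components $\varphi_s(w):=\max_{\pi\in\Pi'}\min_{\xi\in\Xi}B_s^{\pi,\xi}(w)$ is a contraction. Let $w^*$ be its fixed point, and let $\pi^*$ agree in each state $s$ with a maximiser in $\varphi_s(w^*)$. Then $\pi^*$ and the constant function $\vartheta\equiv w^*$ solve (6). Moreover, $\pi^*$ maximises (1) over $\Pi'$, with value $p_0^\top w^*$.*

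**Proof** The extrema exist by compactness. Each $B_s^{\pi,\xi}$ is $\lambda$-Lipschitz in the maximum norm, and minima and maxima preserve this property. Hence $\varphi$ is a contraction.

As $B_s^{\pi,\xi}$ depends on $\pi$ only through $\pi(\cdot|s)$, we have $w^*\le B^{\pi^*,\xi}(w^*)$ for all $\xi$. Thus $(\pi^*,w^*)$ is feasible in (6), and (5) gives $w^*\le v(\pi^*;\xi)$ for all $\xi$.

Now take any $\pi\in\Pi'$. By $s$-rectangularity, a single $\xi\in\Xi$ minimises $B_s^{\pi,\xi}(w^*)$ for all $s$ at once. For this $\xi$ we have $B^{\pi,\xi}(w^*)\le\varphi(w^*)=w^*$. By (5), it follows that $v(\pi;\xi)\le w^*$, and that $\vartheta(\xi)\le v(\pi;\xi)$ whenever $(\pi,\vartheta)$ is feasible in (6). Since $p_0\ge0$, neither (1) nor (6) can exceed $p_0^\top w^*$. ■

## 5 Conclusion

Two uncertain transitions suffice to make the expected reward of an MDP a bilinear function whose minimum counts the violated clauses of a formula. This proves the hardness theorem of [13] without penalties or rounding. It also shows that tractability is lost at the first step beyond $s$-rectangularity, when states are coupled in pairs.

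## References

[1] V. Chonev. Reachability in augmented interval Markov chains. arXiv:1701.02996, 2017.

[2] L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2):545–557, 1994.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman, 1979.

[4] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[5] J. Grand-Clément. Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672, 2026.

[6] J. Grand-Clément, N. Si, and S. Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.

[7] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

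[8] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

[9] S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler. The complexity of reachability in parametric Markov decision processes. arXiv:2009.13128, 2020.

[10] D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 4(4):528–552, 1992.

[11] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

[12] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100, 1953.

[13] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. COMISEF Working Paper WPS-034, 2010.

[14] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1):153–183, 2013.
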